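# The Error Floor of Greedy Off-Policy Evaluation Is Computationally Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored model lets us evaluate a policy in situations that the logged data never contain. The G-SCOPE algorithm of Hallak et al. (2015) learns such a model greedily, but its error bound has a term that does not shrink with more data. Can a better algorithm remove it? When all small sets of variables are covered by the data, exhaustive search can. We prove that efficient algorithms cannot: under the randomized Exponential Time Hypothesis, the greedy error floor is optimal, including its leading constant. The hard instances satisfy all three assumptions behind G-SCOPE. For additive dynamics we also find the exact threshold as a function of coverage. If marginals on $k$ variables have density ratio at most $\lambda^k$, with $k$ a large multiple of the in-degree, the best efficient error is a $1-1/\lambda$ fraction of a natural scale. Constrained least squares followed by shrinkage attains it.

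## 1 Introduction

Suppose an advertiser wants to show an ad to a type of customer who has never been shown it. The logs contain no such customer receiving the ad. However, every small combination of that customer's attributes appears among those who did receive it. If each outcome depends on only a few attributes, the logs determine the value of the new policy. This ability to extrapolate is a main reason to use factored models for off-policy evaluation.

The difficulty is that we do not know which attributes matter. With $D$ state variables and at most $m$ parents per variable, trying all parent sets takes time about $D^m$. Hallak et al. (2015) replace this search with a greedy algorithm, G-SCOPE. Under three assumptions on the dynamics, they bound its error over a horizon $T$ by a sampling term plus
$$T^2D\,(mC_2+m^2C_3),$$
where $C_2$ and $C_3$ are constants in the assumptions. This term accounts for weak parents, whose individual influence is no greater than that of some non-parents.

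Their coverage condition concerns only the true parents, so part of the floor could reflect missing information. Another part could reflect the simplicity of greedy search. We strengthen coverage until the information is present, allow any efficient algorithm, and show that the floor remains.

Our contributions are the following, with $W=T(T-1)D/4$.

- **Optimality of greedy search.** The floor of G-SCOPE can be tightened to $WmC_2$. No algorithm running in time $F(m)\,\mathrm{poly}(D)$ improves this by a constant factor, even under coverage that makes exhaustive search consistent.
- **A sharp threshold for additive dynamics.** If the parents move a transition probability by at most $L$, the best efficient error is $(1-1/\lambda)WL$, up to a term that vanishes as $k/m$ grows.
- **Optimality of exhaustive search.** Under non-uniform Gap-ETH, beating either bound takes time $D^{\Omega(m)}$.

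The lower bounds concern the output of a single number. The evaluator need not select parents or build a model.

Section 2 gives the setting, and Section 3 the algorithm for additive dynamics. Section 4 states the results, and Section 5 discusses their limits. Proofs are in Appendix B.

## 2 Background

An MDP has states $x$, actions $a\in A$, transitions $P$, a known reward $R(x,a)\in[0,1]$ and an initial distribution $\rho$. A trajectory is $X_0,a_0,\dots,a_{T-1},X_T$, with $T\ge2$.

### 2.1 Off-Policy Evaluation

The goal is to estimate the value $\nu=\mathbb E_\pi\sum_{t=0}^{T-1}R(X_t,a_t)$ of a target policy $\pi$. An *evaluator* may draw independent trajectories of a behavior policy $\pi_b$, sample $\rho$, and evaluate $R$, $\pi$ and $\pi_b$. It is also told the parameters of the class containing the instance.

The evaluator *has error $\varepsilon$* if $|\hat\nu-\nu|\le\varepsilon$ with probability at least $2/3$ on every instance of the class. It is *efficient* if it runs in time $F(m)\,\mathrm{poly}(D,1/\varepsilon)$ for some function $F$. In particular, it can afford full conditional probability tables.

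Write $d_\pi$ and $d_b$ for the laws of $(X_t,a_t)$ under the two policies, with $t$ uniform on $\{0,\dots,T-1\}$.

### 2.2 Factored MDPs

In a factored MDP (FMDP), $x\in\Gamma^D$ and the next state $Y$ satisfies
$$P(Y\mid x,a)=\prod_{i=1}^D P_i(Y_i\mid x_{\Phi_i},a),\qquad |\Phi_i|\le m<D.$$
The parent sets $\Phi_i$ are unknown.

**Definition 1.** An instance has *$(k,\psi)$-coverage* if $d_\pi(x_S,a)\le\psi\,d_b(x_S,a)$ for all $x$, $a$ and all sets $S$ of at most $k$ variables.

Hallak et al. require this only for $S=\Phi_i$. We take $k=Km$ and $\psi=\lambda^k$, so that $\lambda$ is the mismatch per variable. For fixed $K$ and $\lambda$, the coefficient $\psi$ is $2^{O(m)}$, like the size of a probability table.

**Definition 2.** An FMDP with $\Gamma=\{0,1\}$ is *$L$-additive*, for $0<L\le1$, if each variable is of one of two kinds. Either it is declared static, meaning $Y_i=x_i$, or for every action $P_i(1\mid x,a)$ is an affine function of $x_{\Phi_i}$ whose slopes have absolute values summing to at most $L$.

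### 2.3 Previous Work

Uehara and Sun (2022) obtain offline guarantees for FMDPs from factor-wise coverage when the parents are known. Aaronson, Lee and Li (2026) show that sparse hypotheses generalize out of distribution when the features of both the truth and the hypothesis are covered. This is the principle behind our exhaustive-search baseline. Both results are statistical.

Variable selection is known to be computationally hard (Zhang et al., 2014; Foster et al., 2015), but those lower bounds require a sparse output. There are barriers to proving worst-case hardness for unrestricted prediction (Applebaum et al., 2008). In our instances prediction under $d_b$ is easy, and only extrapolation is hard. Computational gaps in reinforcement learning are also known for finding a good policy (Kane et al., 2022; Golowich et al., 2024). Here the policy is given.

Our reduction builds on weak agreement and partition systems (Feige, 1998), and on the gap theorems of Manurangsi (2020) and Guruswami et al. (2024). The passage from selecting one of two instances to deciding satisfiability follows Selman (1979) and Ko (1983). Our upper bound treats a dense predictor as a random sparse one, as in Maurey's argument (Pisier, 1981). We know of no earlier computational threshold for evaluation under Definition 1.

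## 3 Algorithm

Call the functions $0$, $1$, $x_j$ and $1-x_j$ *literals*. In an $L$-additive FMDP, each non-static transition probability can be written as $\alpha+Lq(x)$, where $\alpha\in[0,1-L]$ and $q$ is a convex combination of literals. Fitting this form without a sparsity constraint is a convex problem.

**Algorithm 1: SHRINK** (parameters $k>m$, $\psi$, $L$ and $0<\gamma<1/2$)

1. Keep one transition, at a uniformly random time, from each trajectory.
2. For each non-static variable $i$ and action $a$, fit $\alpha_{i,a}+Lq_{i,a}(x)$ to $Y_i$ by least squares.
3. Set $\Lambda=(2\psi/\gamma)^{1/(k-m)}$ and
$$\tilde P_i(1\mid x,a)=\alpha_{i,a}+L\left(\frac{q_{i,a}(x)}{\Lambda}+\frac{1-1/\Lambda}{2}\right).$$
4. Return a Monte Carlo estimate of the value of $\pi$ in $\tilde P$.

The fit may use all $D$ variables, so coverage does not directly control its error under $\pi$. However, $q^{k-m}$ is an average of products of $k-m$ literals, and coverage applies to each product. This confines the true probability to an interval of length about $(1-1/\Lambda)L$. Step 3 takes the midpoint.

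## 4 Analysis

We first restate the assumptions of Hallak et al. The *influence* of $j$ on $i$ given $\Psi$ is
$$I_i(j\mid\Psi;x,a)=\big\|\Pr(Y_i\mid x_{\Psi\cup\{j\}},a)-\Pr(Y_i\mid x_\Psi,a)\big\|_1 .$$
Probabilities refer to a transition from $d_b$. Conditions are imposed only on realizations of positive probability, where these quantities are defined. Each variable has a possibly empty set $\Phi_i^s\subseteq\Phi_i$ of *strong* parents.

**Assumption 1 (strong parent superiority).** Let $\Psi\subset\Phi_i$ omit a strong parent. For every non-parent $j$ and every $(x,a)$, some $j'\in\Phi_i^s\setminus\Psi$ has $I_i(j'\mid\Psi;x',a')\ge I_i(j\mid\Psi;x,a)+C_1$ for all $(x',a')$.

**Assumption 2 (non-parent conditional weakness).** If $\Phi_i^s\subseteq\Psi\subseteq\Phi_i$ and $j\notin\Phi_i$, then $I_i(j\mid\Psi;x,a)\le C_2$.

**Assumption 3 (conditional diminishing returns).** Let $\Phi_i^s\subseteq\Psi\subseteq\Phi_i$, and let $j\ne j'$ lie in $\Phi_i\setminus\Psi$. If $I_i(j\mid\Psi;x,a)\ge I_i(j'\mid\Psi;x,a)$, then $I_i(j\mid\Psi;x,a)\ge I_i(j'\mid\Psi\cup\{j\};x,a)+C_3$.

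All three constants are non-negative. The following baselines use known arguments. Part (b) is the argument of Hallak et al. with the constants tracked.

**Proposition 1.** Let $\varepsilon>0$ and $\mathcal P=\mathrm{poly}(D,T,|A|,|\Gamma|^m,\psi,1/\varepsilon)$.

(a) Under $(2m,\psi)$-coverage, exhaustive search has error $\varepsilon$, using $\mathcal P$ trajectories and time $D^m\mathcal P$.

(b) Under $(m,\psi)$-coverage and Assumptions 1–3 with $C_1>C_2$, G-SCOPE run on one transition per trajectory has error $WmC_2+\varepsilon$, in time $\mathcal P\cdot\mathrm{poly}(1/(C_1-C_2))$.

Our lower bounds use two hypotheses. *Randomized ETH* says that, for some $c>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. *Non-uniform Gap-ETH* says that, for some $c,\varepsilon_0>0$, no circuits of size $O(2^{cN})$ distinguish satisfiable 3-CNF formulas with $O(N)$ clauses from those of value at most $1-\varepsilon_0$.

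**Theorem 1.** Fix $T\ge2$, $\lambda>1$, $\eta>0$ and an integer $K$ that is sufficiently large in terms of $\lambda$ and $\eta$. Consider FMDPs with $|A|=3$, $|\Gamma|=8$ and $(Km,\lambda^{Km})$-coverage that satisfy Assumptions 1–3 with $C_1=1/2$, $0<C_2\le1/4$ and $C_3=0$. Under randomized ETH, no efficient evaluator has error
$$\left(\frac{\lambda-1}{\lambda+1}-\eta\right)WmC_2 .$$
Under non-uniform Gap-ETH, none achieves this error in time $F(m)D^{o(m)}$.

Letting $\lambda$ grow shows that the constant in Proposition 1(b) cannot be lowered. Coverage of a given order implies coverage of every smaller order with the same $\psi$. So for every $K\ge2$ and $\eta>0$, error $(1-\eta)WmC_2$ is hard under $(Km,2^{O(m)})$-coverage.

For additive dynamics we obtain the threshold at every $\lambda$.

**Theorem 2.** Fix $T,\lambda,\eta$ and a sufficiently large $K$ as above. Consider $L$-additive FMDPs with a fixed number $|A|\ge3$ of actions and $(Km,\lambda^{Km})$-coverage.

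(a) SHRINK has error $(1-1/\lambda+\eta)WL$ in time $2^{O(m)}\mathrm{poly}(D,1/L)$.

(b) Under randomized ETH, no efficient evaluator has error $(1-1/\lambda-\eta)WL$. Under non-uniform Gap-ETH, none achieves this error in time $F(m)D^{o(m)}$.

In the hard instances of both theorems, the forbidden error is a constant fraction of $T$, independent of $D$ and $m$. The hardness therefore does not come from asking for high precision.

The lower bounds are proved in three parts. First, it is hard to tell which of two constraint systems is satisfiable. Second, each system gives a way to display a random bit string over many state variables. A satisfying assignment identifies a few variables that show each bit exactly once. If the system is far from satisfiable, any $k$ variables miss a given $\theta$ fraction of the bits with probability at least roughly $(1-\theta)^k$.

Third, we put both displays in the state. Whenever $\pi_b$ takes the informative action, the two strings have the same number of ones. We can therefore simulate the log without knowing the parents. The target takes that action in a state where the counts differ. The unsatisfiable system hides this difference from every small set of variables, which gives coverage. The value of $\pi$ then reveals which system is satisfiable.

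## 5 Discussion

The factors $T^2$, $D$, $m$ and $C_2$ in the bound of Hallak et al. are jointly necessary for efficient algorithms, while the term $m^2C_3$ can be dropped. The hard dynamics contain no XOR-like interactions. In Theorem 1 the hidden parents are independent under the behavior policy, act additively, and each have influence exactly $C_2$. Non-parents have influence at most $C_2$. If the hidden parents led by a sufficient margin, they would be strong and greedy search would find them.

The results have limits. The lower bounds are conditional, and the tight exponent needs the non-uniform hypothesis. They use a coefficient $\psi$ that is exponential in $m$. For additive dynamics this is necessary, since bound (1) below gives an arbitrarily small fraction of $WL$ when $k\ge2m$, $k\to\infty$ and $\ln\psi=o(k)$. The threshold of Theorem 2 is exact as $K\to\infty$, and we do not determine it for small $K$. Finally, for the full class of Assumptions 1–3 at a fixed $\lambda$, we only place the best constant between $(\lambda-1)/(\lambda+1)$ and $1$.

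## A List of Notations

| Notation | Meaning |
|---|---|
| $D,\ m,\ T$ | Number of variables, in-degree, horizon |
| $W$ | $T(T-1)D/4$ |
| $k,\ \psi,\ \lambda$ | Coverage order, coefficient, mismatch per variable |
| $r,\ h,\ \delta$ | Vertices, arity and soundness of an agreement instance |
| $n=Br$ | Number of slots, $B$ per vertex |
| $\theta,\ w$ | Fraction of bits hidden, and $w=(1-\theta)n$ |
| $J$ | Random map from cells to slots |
| $\beta$ | Effect of one parent on a transition probability |

## B Proofs of Main Theorems & Supporting Lemmas

### B.1 The Simulation Lemma

We use the following form of the lemma of Kearns and Singh (2002).

**Lemma 1.** Suppose $\mathrm{TV}(P_i(\cdot\mid x,a),\tilde P_i(\cdot\mid x,a))\le c/2+e_i(x,a)$ for all $i,x,a$, with $c,e_i\ge0$. Then the values of $\pi$ in the two models satisfy
$$|\nu-\tilde\nu|\le Wc+T^2\sum_i\mathbb E_{d_\pi}e_i .$$

*Proof.* Couple the two processes until their states first differ. This happens on the transition out of time $t$ with probability at most $\sum_i\big(c/2+\mathbb E_\pi e_i(X_t,a_t)\big)$. It then changes the return by at most $T-1-t$. Sum over $t$. ∎

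### B.2 Proof of Proposition 1

Keep one transition at a uniform time from each of $H$ trajectories. These are independent samples from $d_b$ and $P$. In both parts, evaluate the learned model by Monte Carlo.

(a) For each $i$, minimize the squared loss for predicting the indicator vector of $Y_i$, over all $m$-sets and probability tables. Uniform convergence gives $\mathbb E_{d_b}\|\hat P_i-P_i\|_1\le\varepsilon/(\psi T^2D)$ for all $i$, with polynomially many samples. The integrand depends on the action and at most $2m$ variables. Coverage and Lemma 1 finish the proof.

(b) Take $\epsilon<(C_1-C_2)/4$. Call a realization $(x_S,a)$ with $|S|\le m+1$ *well observed* if it occurs at least $N_0$ times. For a polynomially large $N_0$, with high probability:

- every well observed realization has all its empirical next-variable laws within $\epsilon$ in $L_1$;
- every realization of $d_b$-mass at least $2N_0/H$ is well observed.

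G-SCOPE repeatedly adds the variable with the largest empirical influence over well observed realizations, provided it exceeds $C_2+2\epsilon$. These influences are accurate to $2\epsilon$. If $H\ge|A||\Gamma|^{m+1}N_0$, every candidate has a well observed realization.

While a strong parent is missing, Assumption 1 therefore prevents both stopping and adding a non-parent. Afterwards, Assumption 2 prevents adding a non-parent. Hence the output satisfies $\Phi_i^s\subseteq\hat\Phi_i\subseteq\Phi_i$.

Fix a well observed $(x_{\Phi_i},a)$. Every omitted parent has influence at most $C_2+4\epsilon$ there. Add the omitted parents one at a time, always taking the most influential at this realization. By Assumption 3 the successive influences do not increase. The learned law thus has $L_1$ error at most $m(C_2+4\epsilon)+\epsilon$.

The other parent realizations have $d_\pi$-mass at most $2\psi|A||\Gamma|^mN_0/H$. Apply Lemma 1 with $\epsilon$ small and $H$ large. ∎

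### B.3 Error due to Shrinkage

**Lemma 2.** On $L$-additive instances with $(k,\psi)$-coverage, SHRINK has error
$$(1-1/\Lambda+33\gamma)\,WL \tag{1}$$
in time $\mathrm{poly}(D,T,|A|,1/L,\psi,\gamma^{-k})$.

*Proof.* Let $s=k-m$ and $\zeta=\gamma^{s+1}/\psi$. The regression is bounded and well specified, and has $O(|A|D)$ parameters per variable. So with polynomially many samples, with probability at least $5/6$, every non-static $i$ satisfies
$$\mathbb E_{d_b}|q-p|\le\zeta,\qquad\text{where } q=q_{i,a}(x),\quad p=\frac{P_i(1\mid x,a)-\alpha_{i,a}}{L}.$$
Fix such a fit and a variable $i$. Let $\bar p$ be $p$ clipped to $[0,1]$. Both depend only on $(x_{\Phi_i},a)$. Since $q\in[0,1]$, we have $|q-p|=|q-\bar p|+|\bar p-p|$.

Put $Q=q/(\bar p+\gamma)$. Then $Q\le1/\gamma$, and $\Pr_{d_b}(Q>1)\le\zeta/\gamma\le\gamma^s$. Hence $\mathbb E_{d_b}Q^s\le2$.

Expanding $q^s$ writes $Q^s$ as a sum of non-negative functions, each depending on the action and at most $m+s=k$ variables. Coverage gives $\mathbb E_{d_\pi}Q^s\le2\psi$, so $\Pr_{d_\pi}(Q>\Lambda)\le\gamma$. The same holds for $(1-q)/(1-\bar p+\gamma)$, because $1-q$ is also a convex combination of literals.

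Thus, outside an event $E$ of $d_\pi$-probability at most $2\gamma$,
$$\frac q\Lambda-\gamma\ \le\ \bar p\ \le\ \frac q\Lambda+1-\frac1\Lambda+\gamma .$$
It follows that
$$|P_i(1\mid x,a)-\tilde P_i(1\mid x,a)|\le\tfrac L2(1-1/\Lambda)+L\big(\gamma+\mathbf 1_E+|p-\bar p|\big).$$
By coverage, the second term has $d_\pi$-mean at most $L(3\gamma+\psi\zeta)\le4\gamma L$. Apply Lemma 1, use $T^2D\le8W$, and run Monte Carlo to accuracy $\gamma WL$. ∎

### B.4 Selecting a Satisfiable Instance

An *agreement instance* of arity $h$ has $r$ vertices, a finite label set for each vertex, and a multiset of tests. A test consists of vertices $v_1,\dots,v_h$ and maps $\varphi_1,\dots,\varphi_h$ from their label sets to a common set. A vertex repeated within a test carries the same map each time. All vertices occur equally often, counted with multiplicity.

A labeling $\sigma$ *satisfies* a test if the $h$ values $\varphi_j(\sigma(v_j))$ are all equal. It *weakly satisfies* the test if the values at two positions are equal. The instance is *satisfiable* if some labeling satisfies every test. It is *$\delta$-unsatisfiable* if no labeling weakly satisfies more than a $\delta$ fraction of the tests.

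We use three published results. Below, $N$ is the number of clauses of a 3-CNF formula.

- **(G)** (Guruswami et al., 2024, Theorem 1.3.) There is an absolute $\varepsilon_1>0$ such that, for every $\ell$, a formula can be mapped in time $f(\ell)2^{O(N/\ell)}$ to a constraint system of arity two. The system has at most $f(\ell)$ variables and constraints, and alphabet size $2^{O(N/\ell)}$. Its value is $1$ if the formula is satisfiable, and at most $1-\varepsilon_1$ otherwise.
- **(R)** (Rao, 2011.) Parallel repetition lowers the value of a projection game from $1-\varepsilon$ to any $\delta'>0$. The number of repetitions depends only on $\varepsilon$ and $\delta'$.
- **(M)** (Manurangsi, 2020, Theorem 9 and Section 2.1.) For fixed $h,\delta,\varepsilon_0$ and every sufficiently large $r$, a randomized reduction running in time $f(r)2^{O(N/r)}$ maps formulas to agreement instances with $r$ vertices. With high probability, satisfiable formulas give satisfiable instances, and formulas of value at most $1-\varepsilon_0$ give $\delta$-unsatisfiable ones.

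A *selector* receives two agreement instances with the same $r$. Whenever one is satisfiable and the other is $\delta$-unsatisfiable, it names the satisfiable one with probability at least $2/3$.

**Lemma 3.** Fix $h\ge2$ and $0<\delta<1$. Under randomized ETH, no selector runs in time $F(r)\,\mathrm{size}^{O(1)}$. Under non-uniform Gap-ETH, none runs in time $F(r)\,\mathrm{size}^{o(r)}$.

*Proof.* For the first claim, apply (G) and form the constraint–variable game. Its left question is a uniformly random constraint. Apply (R) to reach soundness $\delta/h^2$. Take the left questions as vertices. Form a test by drawing a right question and then $h$ conditionally independent left questions, with their projections. Clearing denominators gives a multiset of tests whose size is bounded in terms of $\ell$. All vertices occur equally often.

A satisfiable formula gives a satisfiable instance. Otherwise, for any labeling, two fixed positions agree with probability at most $\delta/h^2$. This is because the right player could answer with the projected label of a random neighbor. So the instance is $\delta$-unsatisfiable. Taking disjoint copies equalizes the vertex counts of two instances and preserves both properties.

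Now fix the variables of a formula one at a time. At each step, reduce both restrictions and keep the one chosen by the selector, amplified by majority vote. With high probability a satisfiable formula stays satisfiable, since either choice is acceptable when both restrictions are satisfiable. Check the final assignment. For fixed $\ell$ the total time is $2^{O(N/\ell)}$, with an implied constant independent of $\ell$. By sparsification (Impagliazzo et al., 2001), this contradicts randomized ETH for large $\ell$.

For the second claim, fix $r$ and a bound $z$ on the bit length of instances. Amplify the selector and fix its coins so that it is correct on all promised pairs. Presenting pairs in lexicographic order defines a tournament on the $\delta$-unsatisfiable instances.

Some instance is selected over at least half of the others. Record it, remove it together with those it beats, and repeat. This produces a list of $O(z)$ instances. Every $\delta$-unsatisfiable instance is on the list or loses to a member, while every satisfiable instance beats all members. With the list as advice, circuits of size $F(r)\,\mathrm{size}^{o(r)}$ distinguish the two cases. For large $r$, (M) then contradicts non-uniform Gap-ETH. ∎

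We may assume that in every test the $h$ maps have a common value in their images. An instance failing this check is not satisfiable, and a selector can simply name the other.

### B.5 Hiding Bits from Small Sets of Variables

Give each vertex $B$ *slots*, and identify the slots with $[n]$, where $n=Br$. A *cell* is a pair $(u,\sigma)$ of a slot and a label of its vertex.

**Lemma 4.** Let $0<\theta<\theta'<1$ be rational. There are $h\ge2$ and $B$, with $\theta B$ an integer, such that for every $K$ there is a $\delta>0$ with the following property. From an agreement instance of arity $h$, one can sample in polynomial time a map $J$ from cells to $[n]$ such that:

1. $J$ is always onto.
2. If the instance is satisfiable, there is a fixed set of $n$ cells on which $J$ is always a bijection.
3. If the instance is $\delta$-unsatisfiable, then for every $Z\subset[n]$ of size $\theta n$ and every set $S$ of at most $2Kn$ cells,
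$$\Pr\big(J(S)\cap Z=\emptyset\big)\ge4^{-n}(1-\theta')^{|S|}.$$

*Proof.* Let $\kappa=1-\theta/\theta'$. Choose $h\ge2$ with $\theta'h$ an integer. Choose a multiple $B$ of $h$ with $\theta B$ an integer and $B\ge16h^3/\kappa^2$. Set $M=16hKB/\kappa$ and $\delta=\kappa/(8M^2)$.

**Construction.** Draw $n/h$ tests independently and uniformly, and process them in order. *Place* a test by giving each of its positions an unused slot of the corresponding vertex, if this is possible. Keep each placed test independently with probability $1/2$. The slots of a kept test form a *group*.

For each group $g$ and each value $\omega$ of its maps, draw an independent uniform permutation $\tau_{g,\omega}$ of $g$. Draw also a uniform permutation $\tau$ of $[n]$. Define
$$J(u,\sigma)=\begin{cases}\tau\big(\tau_{g,\varphi_j(\sigma)}(u)\big)&\text{if $u$ is the slot at position $j$ of a group $g$,}\\ \tau(u)&\text{if $u$ is in no group.}\end{cases}$$

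**Properties 1 and 2.** Suppose we choose one cell in each slot, so that within each group the labels have a common projection. The chosen cells of a group then use the same permutation, so $J$ is a bijection on the chosen cells. Such a choice always exists, which proves Property 1. A satisfying labeling gives one choice that works for every outcome, which proves Property 2.

**Property 3.** Let $\mathcal L_v$ be the set of labels that $S$ uses in the slots of $v$. Call a test *clean* if the sets $\varphi_j(\mathcal L_{v_j})$ are pairwise disjoint.

Since $\sum_v|\mathcal L_v|\le2KBr$, at most a $2hKB/M=\kappa/8$ fraction of the tests contain a vertex with $|\mathcal L_v|>M$. Now label each vertex uniformly from its list, or arbitrarily if the list is empty. Every other unclean test is weakly satisfied with probability at least $M^{-2}$. This includes tests with a repeated vertex, which are always weakly satisfied. So the fraction of unclean tests is at most $\kappa/8+M^2\delta=\kappa/4$.

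Let $N_v$ count the occurrences of $v$ in the drawn tests. It has mean $B$ and variance at most $hB$. An unplaced test contains an occurrence of some vertex beyond that vertex's $B$-th. Hence the expected fraction of unplaced tests is at most
$$\frac hn\sum_v\mathbb E(N_v-B)_+\le h\sqrt{h/B}\le\kappa/4 .$$

We now require four events in turn.

- At least $(1-\kappa)n/h$ of the drawn tests are placed and clean. By Markov's inequality this has probability at least $1/2$.
- Exactly these tests are kept. This has conditional probability at least $2^{-n/h}$. Since $\theta'h(1-\kappa)n/h=\theta n$, we can then choose a set $Z_0$ of $\theta n$ grouped slots, with at most $\theta'h$ in each group.
- $\tau(Z_0)=Z$. This has conditional probability at least $2^{-n}$.
- Every permutation $\tau_{g,\omega}$ sends the slots at which $S$ queries it outside $Z_0$. Because the group is clean, $S$ queries it at no more than one slot. The permutations are independent, and at most $|S|$ are queried. So this has conditional probability at least $(1-\theta')^{|S|}$.

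Ungrouped slots lie outside $Z_0$, so these events imply $J(S)\cap Z=\emptyset$. Finally, $2^{-1-n/h-n}\ge4^{-n}$. ∎

### B.6 The Hard FMDP

Fix rationals $0<\theta<\theta'<1-1/\lambda$ and $0<\gamma<1/2$. Take $K$ large enough that
$$\big(\lambda(1-\theta')\big)^K\ge192/\gamma, \tag{2}$$
and take $h,B,\delta$ from Lemma 4. We are given two agreement instances with $r$ vertices each. Let $J_1,J_2$ be their independent random maps, and put $w=(1-\theta)n$.

**Contexts.** The state contains a static *context* made of two blocks of bits. Block $c\in\{1,2\}$ has a bit for each cell of instance $c$, and $w$ further *direct* bits. It *displays* a string $U^c\in\{0,1\}^{n+w}$ as follows. Cell $e$ shows coordinate $J_c(e)$ of $U^c$, and the direct bits show the last $w$ coordinates.

An *ordinary* context displays a random pair $(U^1,U^2)$, independent of $J_1$ and $J_2$. We use two versions.

- *Version 1*, for Theorem 1: $U^1$ is uniform, and $U^2$ is a uniformly random permutation of it.
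- *Version 2*, for Theorem 2: the pair is equally likely to be
$$\mathbf u_1=(1^n0^w,\ 0^w1^n)\qquad\text{or}\qquad\mathbf u_2=(1^w0^n,\ 0^n1^w).$$

In both versions the two strings have equal weight, and each of $\mathbf u_1,\mathbf u_2$ has probability at least $16^{-n}$.

The *special* context $x^*$ is the display of $(1^n0^w,\ 0^n1^w)$. It does not depend on $J_1$ or $J_2$. No ordinary context equals $x^*$, because the maps are onto and $n\ne w$.

In Version 1 only, each context variable also carries an independent, uniform, static *tag* with four values, so that $|\Gamma|=8$. Tags affect nothing else. Their purpose is to provide the margin in Assumption 1.

**Hidden parents.** Suppose instance $c$ is satisfiable and the other is $\delta$-unsatisfiable. Let $\Phi$ consist of the $n$ cells given by Lemma 4(2) and the direct bits of block $c$. Let $G(x)$ be the sum of the bits in $\Phi$. Then
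$$G=|U^1|=|U^2|\ \text{ on ordinary contexts},\qquad G(x^*)=\begin{cases}n&c=1,\\ w&c=2.\end{cases}\tag{3}$$
In Version 1 the in-degree is $m=n+w$. In Version 2 the direct bits are the same in every context. There we replace them in $G$ by their constant sum, so $m=n$.

**Dynamics.** Add one binary *lock* and $D_1$ binary *alarms*, with $D_1$ just large enough that $D_1\ge(1-\gamma)D$. Set
$$\beta=\frac{\gamma}{2nDT},\qquad p_0=2\beta n .$$
The actions are *probe*, *wait* and *claim*. After probe, each alarm is on with probability $\beta G(x)\le p_0$. After the other actions, each is on with probability $p_0$. The lock is on exactly when the previous action was claim. The reward is $1$ for claim and $0$ otherwise.

Initially the alarms and lock are off. The context is ordinary with probability $\gamma$, and special otherwise.

**Policies.** Both policies always probe in ordinary contexts. In the special context, $\pi_b$ waits or claims with equal probability. There $\pi$ claims if the lock or any alarm is on, and probes otherwise.

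**Lemma 5.** Both versions have $(k,\lambda^k)$-coverage for $k=Km$.

*Proof.* Let $|S|\le k$, and note that $Kn\le k\le2Kn$. Put $Z=\{w+1,\dots,n\}$.

Given $\mathbf u_1$, an ordinary context differs from $x^*$ only at cells of block 2 that $J_2$ sends into $Z$. Given $\mathbf u_2$, it differs only at cells of block 1 that $J_1$ sends into $Z$. One of the two instances is $\delta$-unsatisfiable. By Lemma 4(3), an ordinary context therefore agrees with $x^*$ on the context bits in $S$ with probability at least $64^{-n}(1-\theta')^k$.

Tags have the same independent law under both policies, so we ignore them. The target never waits, which leaves two actions.

*Probe.* Ordinary contexts contribute equally to $d_\pi$ and $d_b$. The remaining probe mass of $d_\pi$ is at most $1$, and sits on the state with context $x^*$ and everything else off. In an ordinary context the lock is off, and at each time all alarms are off with probability at least $1-Dp_0\ge1/2$. By (2), the ratio of marginals is at most
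$$1+\frac{2\cdot64^n}{\gamma(1-\theta')^k}\le\frac{(192/\gamma)^n}{(1-\theta')^k}\le\lambda^k .$$

*Claim.* The target claims only in the special context, at times $t\ge1$. At such a time, a given pattern with $j$ alarms on has probability at most $p_0^j$ under $\pi$. Under $\pi_b$ it has probability at least $p_0^j/2$, and the lock and the action are independent fair coins. The ratio is at most $8\le\lambda^k$. ∎

**Lemma 6.** Version 2 is $\beta n$-additive. Version 1 satisfies Assumptions 1–3 with $C_1=1/2$, $C_2=\beta$ and $C_3=0$.

*Proof.* The first claim is immediate. For the second, we check each kind of variable.

*Lock.* It has no parents and is determined by the action, so all influences vanish.

*Context variable $i$.* Take $\Phi_i^s=\Phi_i=\{i\}$. Given the action, each value of $X_i$ has probability at most $1/4$, because of the tag. So the influence of $i$ on itself is at least $3/2$.

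A non-parent carries no information about the tag, and can change only the law of the bit. That law is uniform given probe and degenerate given the other actions. A non-parent therefore has influence at most $1$, which gives Assumption 1. Given $X_i$, all influences vanish, so Assumption 2 holds. Assumption 3 is vacuous.

*Alarm.* Take $\Phi_i=\Phi$ and $\Phi_i^s=\emptyset$, so Assumption 1 is vacuous. Given wait or claim, all influences vanish. Given probe, the context is ordinary.

Let $V\in\{0,1\}^m$ be the parent bits. At a time $t\ge1$, we may generate each current alarm as a uniformly chosen coordinate of $V$ times a Bernoulli$(\beta m)$ coin. Let $\xi$ collect these choices and coins, the time, the tags, the maps $J_1,J_2$, and the permutation taking $U^1$ to $U^2$.

Given $\xi$, the vector $V$ is a fixed permutation of $U^1$. So $V$ is uniform and independent of $\xi$. Revealing a new parent thus changes the conditional mean of $G$ by exactly $1/2$, which is an influence of exactly $\beta$. This gives Assumption 3.

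Given $\xi$, any non-parent $X_j$ is a function of at most one coordinate of $V$. Therefore
$$\big|\,\mathbb E[G\mid X_\Psi,X_j,\xi]-\mathbb E[G\mid X_\Psi]\,\big|\le1/2\qquad\text{for all }\Psi\subseteq\Phi .$$
Averaging over $\xi$ given $(X_\Psi,X_j)$ preserves this bound. The influence of $j$ is at most $\beta$, which gives Assumption 2. ∎

### B.7 Proof of Theorems 1 and 2

**Upper bound.** Apply Lemma 2 with $\gamma\le\eta/66$. For $k=Km$ and $\psi=\lambda^k$,
$$\Lambda=(2/\gamma)^{1/((K-1)m)}\,\lambda^{K/(K-1)} .$$
This tends to $\lambda$ as $K\to\infty$, uniformly in $m$. Theorem 2(a) follows.

**Lower bounds.** We turn an evaluator into a selector. Given two agreement instances, build the FMDP of Section B.6. Its dimension $D$ is polynomial in the input size, and $Br\le m\le2Br$.

Everything the evaluator can request can be generated in polynomial time without knowing $c$ or $\Phi$. This is clear for $\rho$, $R$ and the policies. For trajectories, $\pi_b$ probes only in ordinary contexts. By (3), $G$ there equals $|U^1|$, which the sampler knows. Simulating rational probabilities with fair coins adds a negligible error.

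When the selector's promise holds, Lemmas 5 and 6 place the FMDP in the class of the corresponding theorem. On other inputs we simply stop the evaluator at its time bound.

In the special context, $\pi$ claims at time $t$ exactly when some alarm was on at one of the times $1,\dots,t$. Its value is therefore
$$\nu_c=(1-\gamma)\sum_{t=0}^{T-1}\Big[1-\big(1-\beta G(x^*)\big)^{D_1t}\Big].$$
By (3), both $\nu_1$ and $\nu_2$ can be computed. Since $\beta nDT\le\gamma$, the mean value theorem gives
$$\nu_1-\nu_2\ \ge\ (1-\gamma)^2\beta(n-w)\sum_{t=0}^{T-1}D_1t\ \ge\ 2(1-\gamma)^3\,W\beta\theta n .$$
An evaluator with error below $(1-\gamma)^3W\beta\theta n$ thus identifies $c$. This quantity equals $(1-\gamma)^3\gamma\theta(T-1)/8$, which is independent of $D$ and $m$. So an efficient evaluator gives a selector running in time $F'(r)\,\mathrm{size}^{O(1)}$. An evaluator running in time $F(m)D^{o(m)}$ gives one running in time $F'(r)\,\mathrm{size}^{o(r)}$. Lemma 3 excludes these under the respective hypotheses.

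It remains to express the bound in the parameters of each theorem:
$$\beta\theta n=\frac{\theta}{2-\theta}\,mC_2\quad\text{in Version 1},\qquad\beta\theta n=\theta L\quad\text{in Version 2}.$$
As $\theta\to1-1/\lambda$, the factor $\theta/(2-\theta)$ tends to $(\lambda-1)/(\lambda+1)$. Choose $\theta$ close enough to $1-1/\lambda$ and $\gamma$ small enough, in terms of $\eta$. Theorem 1 and Theorem 2(b) then hold for every $K$ satisfying (2). ∎
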